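# Tight Limits for LMI Signal Detection on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomalous subgraph is often sought by embedding the candidates into linear matrix inequalities (LMI) and thresholding the value of a semidefinite program. We determine what any test of this kind can achieve in Gaussian noise. The only assumption on the test is that its acceptance region is the projection of an LMI of a given size. It need not come from a relaxation, and its threshold may be tuned arbitrarily finely. For every shape $H$ with at most $n^{1/6-\varepsilon}$ nodes, hidden among the edges of an $n$-node network, the weakest signal detectable by an LMI of size $n^\ell$ has order $\sqrt{\log n/d_\ell(H)}$. Here $d_\ell(H)$ is the largest edge-to-node ratio of a piece of $H$ with at most $\ell$ nodes. We also find the corresponding rate for unknown shapes of large internal conductance. It follows that there are graphs on which every LMI test that is minimax optimal for subgraphs of given size and conductance has size exponential in a power of the number of nodes. The results use no complexity assumption.

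## 1 Introduction

Communities, intrusions and disease outbreaks appear in network data as weak signals on unknown subgraphs. Scanning all candidate subgraphs is often statistically optimal, but there are too many of them. Qian and Saligrama [1] proposed to describe the candidates by linear matrix inequalities, with a parameter reflecting internal conductance, and to threshold the resulting semidefinite program. They analyzed this test on lattices and suggested that the analysis extends to general graphs.

This raises a basic question. If we may choose any LMI, any linear objective and any threshold, how large must the LMI be to detect a signal of given strength?

To see the difficulty, consider the usual evidence against a semidefinite program, an integrality gap. It shows that the program has a large value on pure noise. But a test only needs the value under the alternative to exceed the value under the null by a few standard deviations, and this can be a vanishing fraction of the value itself. The sum-of-squared-observations test, for example, can be made to reject the null by inflating the data by a factor $1+o(1)$. A lower bound for all tests therefore cannot assume any margin.

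In this paper we prove such a bound. It says that LMI tests are *local*: an LMI of size $n^\ell$ detects a pattern only if some piece with $O(\ell)$ nodes already carries substantial signal. Scans over small pieces match the bound up to a constant factor in signal strength. For a clique of $k\le n^{1/6-\varepsilon}$ nodes, the minimax strength is of order $\sqrt{\log n/k}$. Reaching it takes size $n^{\Omega(k)}$, and polynomial size requires strength of order $\sqrt{\log n}$.

**Related Work:** Statistical limits for combinatorial alternatives are studied in [2, 3, 4], and fast solvers for connectivity LMIs in [5]. Computational limits have been approached in three ways.

The first is conditional. It uses reductions from planted clique [6] or the low-degree conjecture [7]. The idea of trading time for signal strength by scanning small subsets appears in [8], with low-degree evidence of optimality.

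The second analyzes particular relaxations or hierarchies for hidden cliques and submatrices [9, 10, 11].

The third, which is closest to ours, bounds the size of arbitrary relaxations [12]. Lee, Raghavendra and Steurer [13] did this for semidefinite programs, and exponential bounds were obtained recently [14, 15]. Linear programs that refute random instances are treated in [16]. These results concern formulations that must be valid for every true solution, and they do not rule out a finely calibrated test. To our knowledge, no lower bound for arbitrary LMI acceptance regions was known for these detection problems.

We borrow several ideas. Replacing a positive semidefinite function by squares, and lowering their degree on a random subset, comes from [13]. Noise smoothing also appears in [15], and we claim no priority for Lemma 1 below. Truncating a planted distribution is the pseudo-calibration idea of [11]. Lemma 2 rests on Nazarov's method [17].

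## 2 Problem Formulation

We observe one number $x_e$ for each edge $e$ of the complete graph on $[n]$. Observations on nodes are treated in Theorem 6. Under the null $\mathbb P_0$, the $x_e$ are independent standard normal variables. Under $\mathbb P_H$, the mean is raised to $\mu>0$ on the edges of a $k$-node subgraph $H$ from a class $\Lambda$. The risk of a test $\pi$ is
$$R(\pi)=\mathbb P_0(\pi=1)+\max_{H\in\Lambda}\mathbb P_H(\pi=0).$$

Throughout, $\varepsilon\in(0,1/6)$ is fixed and
$$2\le k\le n^{1/6-\varepsilon}.$$
Constants depend only on $\varepsilon$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in all other parameters and in the test.

### 2.1 Subgraph Classes & Random Patterns

We consider two kinds of class: all copies of one shape, and all shapes of given size and conductance. Write $e(U)$ for the number of edges of $H$ inside a node set $U$.

**Definition 1 (Local Density and Internal Conductance).** For $H$ with node set $S$, let
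$$d_\ell(H)=\max_{1\le |U|\le\ell}\frac{e(U)}{|U|},\qquad \phi(H)=\min_{0<|A|\le |S|/2}\frac{\#\{\text{edges of }H\text{ between }A\text{ and }S\setminus A\}}{|A|}.$$

One prior serves for both kinds. A *pattern* is an array $\theta=(\theta_{ij})_{1\le i<j\le k}$, possibly random. For $U\subseteq[k]$, the pattern $\theta_U$ keeps the entries with $i,j\in U$ and sets the rest to zero. For an injection $s:[k]\to[n]$, the vector $\theta[s]$ equals $\theta_{ij}$ on the edge $s(i)s(j)$ and zero elsewhere.

Fix disjoint groups $V_1,\dots,V_k\subseteq[n]$ of size $n_0=\lfloor n/k\rfloor$. Draw each $s(i)$ uniformly from $V_i$, independently of each other and of $\theta$. Let $\mathbb P_1$ be the law of $\theta[s]$ plus independent standard Gaussian noise.

## 3 Convex Programming

**Definition 2 (LMI Test).** A test is an *LMI test of size $r$* if its acceptance region has the form
$$\mathcal K=\{x:\ \text{there is }u\text{ with }(x,u)\in\mathcal E\text{ and }F(x,u)\succeq0\},\tag{1}$$
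where $\mathcal E$ is an affine subspace and $F$ is an affine map into symmetric matrices of order at most $r$.

The coefficients are arbitrary real numbers and may depend on $\Lambda$ and $\mu$. Convexity by itself costs nothing, since tests with convex acceptance regions form a complete class [18]. The restriction is the size.

Suppose a statistic is the supremum of $\langle x,a(M)\rangle+c(M)$, with $a,c$ affine, over the solutions $M$ of a feasible LMI of size $r$. By semidefinite duality on the minimal face, thresholding it at any level gives an LMI test of size $r+1$. Intersecting acceptance regions adds their sizes. So Definition 2 includes, at polynomial size:

- the Gaussian elevated-mean tests of [1], with all anchors and any polynomial grid of shape parameters;
- largest-eigenvalue tests and the sum-of-squared-observations test;
- every fixed level of the sum-of-squares hierarchy for the scan statistic.

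**The role of Gaussian noise:** On binary data, LMI tests can simulate Boolean circuits, by replacing each gate with the convex hull of its truth table. A binary analogue of our theorem would therefore be a circuit lower bound. For Gaussian data, convexity is a real constraint, which we use through two lemmas.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$, and let
$$T_tf(y)=\mathbb E f\big(e^{-t}y+\sqrt{1-e^{-2t}}\,Z\big),\qquad Z\sim\gamma .$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|f\|_2^2=\int|f|^2d\gamma$. The first lemma writes a smoothed positive semidefinite function in terms of squares of smoothed functions.

**Lemma 1.** *Let $A$ be a Borel function on $\mathbb R^M$ with positive semidefinite values and $\operatorname{tr}A\le Q$. For $\eta>0$ and an integer $L\ge1$, there are symmetric matrix functions $b_t$ with $|b_t|^2\le Q$ such that*
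$$T_{L\eta}A=\sum_{t=0}^{L-1}T_{(L-1-t)\eta}\big[(T_\eta b_t)^2\big]+R_L,\qquad \|R_L\|_2\le2^{-L/2}Q .$$

The second says that a convex test that is insensitive to rescaling is also insensitive to noise.

**Lemma 2.** *For convex $K\subseteq\mathbb R^M$, let $\mathcal I(K)=\frac{d}{da}\gamma(e^aK)\big|_{a=0}$ and $\mathrm{NS}_t(K)=\int_K T_t\mathbf 1_{K^c}\,d\gamma$. Then*
$$\mathrm{NS}_t(K)^2\le t\,\big(3+2\,\mathcal I(K)\big).$$

## 4 Analysis

Our main result applies to arbitrary patterns, which may be weighted, signed or random.

**Theorem 3 (Locality).** *There is a constant $C=C(\varepsilon)$ with the following property. Let $\ell\ge1$ be an integer, let $\theta$ be a random pattern with $|\theta_{ij}|\le n$, and let $\theta'$ be an independent copy. Suppose that*
$$\mathbb E\exp\big(C\langle\theta_U,\theta'_U\rangle\big)\le n^{|U|}\qquad\text{for all }U\subseteq[k]\text{ with }|U|\le C\ell .\tag{2}$$
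*Then every LMI test of size $n^\ell$ satisfies*
$$\mathbb P_1(\pi=1)\le\mathbb P_0(\pi=1)+o(1).$$
*If $C\ell\ge k$, this holds for every test.*

Condition (2) says that no small piece of the pattern carries enough signal to pay for its unknown location. The whole pattern may still be easy to detect statistically.

The proof, given in the Appendix, has three parts.

1. *A hidden margin.* We inflate the noise slightly inside a random window of nodes. No test can notice this, so it supplies a small margin that we did not have to assume.
2. *Extrapolation.* We combine the LMI witnesses of accepted points, with signed weights, so as to imitate a Gaussian cloud around an observation from the alternative. Only small pieces of the pattern are ever planted. Lemma 1 shows that the combined witness is almost positive semidefinite.
3. *Exact feasibility.* Reweighting the cloud gives an exactly feasible point beyond the observation in every direction. By convexity the observation is accepted.

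To state the consequences, write $\mu_\ell\asymp f$ if there are constants $c_1,c_2>0$ such that:

- for $\mu\le c_1f$, every LMI test of size $n^\ell$ has risk at least $1-o(1)$;
- for $\mu\ge c_2f$, some LMI test of size $n^\ell$ has risk $o(1)$.

**Known Shape:** Local density determines the whole tradeoff.

**Theorem 4.** *Let $\Lambda$ consist of all copies of a $k$-node graph $H$ with at least one edge. For $2\le\ell\le k$,*
$$\mu_\ell\asymp\sqrt{\frac{\log n}{d_\ell(H)}} .$$

**Unknown Shape:** Here internal conductance determines it.

**Theorem 5.** *Let $0<\Phi\le k/2$, and let $\Lambda$ consist of all $k$-node subgraphs with $\phi(H)\ge\Phi$. For $(k/\Phi)^2\log n\le\ell\le k$,*
$$\mu_\ell\asymp\frac k\Phi\sqrt{\frac{\log n}{\ell}} .$$

**Node Observations:** In the model of [1], there is one observation per node of a known graph. The mean is raised on the nodes of a subgraph of size $K$ and internal conductance at least $\Phi$.

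**Theorem 6.** *Let $k\ge3$, $K=\binom k2$ and $\Phi=\lceil K/2\rceil$. There is an explicit graph with $\Theta(n^2)$ nodes on which this problem has*
$$\mu_\ell\asymp\sqrt{\frac{\log n}{\ell}},\qquad 2\le\ell\le k .$$

In all three theorems, the lower bound at $\ell=k$ holds for every test, so $\mu_k$ is the unrestricted minimax rate. All the upper bounds are attained by systems of linear inequalities with no auxiliary variables. Semidefinite constraints and lifting thus gain at most a constant factor in signal strength.

In Theorem 6 the minimax rate is $K^{-1/4}\sqrt{\log n}$. Every LMI test of polynomial size misses it by a factor of order $K^{1/4}$, and attaining it takes size $n^{\Omega(\sqrt K)}$. Since $K$ can be a fixed power of the number of nodes, no choice of LMI gives an efficient minimax test on all graphs.

## 5 Examples

The table evaluates Theorem 4, up to constants, for $2\le\ell\le k$.

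| Shape on $k$ nodes | $d_\ell$ | $\mu_\ell^2/\log n$ | Size needed for the minimax rate |
|---|---|---|---|
| Tree or 2-D lattice patch | $1$ | $1$ | $n^{O(1)}$ |
| Hypercube | $\log\ell$ | $1/\log\ell$ | $n^{k^{\Theta(1)}}$ |
| $w$-th power of a path, $w<k$ | $\min(\ell,w)$ | $1/\min(\ell,w)$ | $n^{\Theta(w)}$ as $w\to\infty$ |
| Clique | $\ell$ | $1/\ell$ | $n^{\Theta(k)}$ |

Thick shapes are statistically easier to detect than thin ones. An LMI benefits from this only to the extent that it is large enough to enumerate thick pieces.

Two limitations remain. First, Definition 2 does not cover arbitrary nonlinear preprocessing of the data. Second, the proof needs $k\le n^{1/6-\varepsilon}$. Some bound on $k$ is necessary, since summing all observations detects a clique when $\mu k^2/n\to\infty$. We do not know whether the theorems hold up to $k=n^{1/2-\varepsilon}$.

## Appendix: Proofs of Theorems

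### Proof of Lemma 1

For $P,P'\succeq0$ we have
$$\operatorname{tr}(P-P')^4\le|P^2-P'^2|^2.\tag{3}$$
This is the argument of [19]. In an eigenbasis of $P-P'$, with eigenvalues $\lambda_i$, the diagonal entries of $P^2-P'^2$ are $\lambda_i(P+P')_{ii}$, and $(P+P')_{ii}\ge|\lambda_i|$.

Write $T=T_\eta$ and define
$$R_0=A,\qquad b_t=R_t^{1/2},\qquad R_{t+1}=TR_t-(Tb_t)^2 .$$
Let $Y\sim\gamma$, and let $Y'$ be drawn from $Y$ by the kernel $T$. Then
$$R_{t+1}(Y)=\mathbb E\big[(b_t(Y')-Tb_t(Y))^2\mid Y\big].$$
So $0\preceq R_{t+1}\preceq TR_t$. In particular the recursion is well defined and $|b_t|^2=\operatorname{tr}R_t\le Q$.

Centering at $G=(TR_t)^{1/2}$ instead of $Tb_t$ adds the square $(Tb_t-G)^2$. Hence $R_{t+1}(Y)\preceq\mathbb E[(b_t(Y')-G(Y))^2\mid Y]$. The Frobenius norm is monotone on the positive semidefinite cone, so Jensen's inequality and (3) give
$$\|R_{t+1}\|_2^2\le\mathbb E|R_t(Y')-TR_t(Y)|^2=\|R_t\|_2^2-\|TR_t\|_2^2 .$$
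Also $\|R_{t+1}\|_2^2\le\|TR_t\|_2^2$. Adding the two bounds gives $\|R_{t+1}\|_2^2\le\frac12\|R_t\|_2^2$. Since $\|A\|_2\le Q$, the lemma follows by telescoping. ∎

### Proof of Lemma 2

The claim is trivial if $K$ has empty interior or is the whole space. Otherwise let $\nu(y)$ be the outer normal, defined almost everywhere on $\partial K$, and let $h=\langle y,\nu(y)\rangle$. Let $\omega$ be surface measure on $\partial K$ weighted by the Gaussian density, and let $P=\omega(\partial K)$. By the divergence theorem,
$$\mathcal I(K)=\int_K(M-|y|^2)\,d\gamma=\int h\,d\omega.$$

Outer normal rays of a convex set are disjoint, and $(y,a)\mapsto y+a\nu(y)$ does not decrease volume. As in [17], this gives
$$\int\psi(h)\,d\omega\le\gamma(K^c)\le1,\qquad \psi(h)=\int_0^\infty e^{-ah-a^2/2}\,da .$$
We have $\psi(h)\ge1/(1+h)$ for $h\ge0$, and $\psi(h)\ge1+|h|$ for $h<0$. Hence $\int(1+h_+)^{-1}d\omega\le1$ and $\int h_-\,d\omega\le1$. By Cauchy–Schwarz,
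$$P^2\le\int(1+h_+)\,d\omega\le P+1+\mathcal I(K).$$
Using $P\le(P^2+1)/2$, we get $P^2\le3+2\mathcal I(K)$.

Ledoux's inequality [20] states that $\mathrm{NS}_t(K)\le(2\pi)^{-1/2}\arccos(e^{-t})\,P$. The right side is at most $\sqrt t\,P$. ∎

### Proof of Theorem 3

Set
$$q=1+\lceil8/\varepsilon\rceil,\qquad D=\lceil200/\varepsilon\rceil\,\ell,\qquad C=\max\{q^2,\ 2\lceil200/\varepsilon\rceil\}.$$
Then (2) applies whenever $|U|\le2D$. We take $n$ large in terms of $\varepsilon$.

Suppose first that $C\ell\ge k$. For independent placements $s,s'$, we have $\langle\theta[s],\theta'[s']\rangle=\langle\theta_U,\theta'_U\rangle$ with $U=\{i:s(i)=s'(i)\}$. By (2) and Jensen's inequality,
$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le\sum_Un_0^{-|U|}n^{|U|/C}=\big(1+n^{1/C}/n_0\big)^k=1+o(1).$$
So $\mathbb P_1$ and $\mathbb P_0$ are $o(1)$ apart in total variation, which proves the claim for every test.

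From now on $C\ell<k$, so $2D<k$. Fix an LMI test of size $r=n^\ell$ with acceptance region $\mathcal K$.

**Step 1: A hidden margin.** Let $m=\lfloor n^{2/3-\varepsilon}/k\rfloor$ and $\delta_0=n^{-1/3}$, so that
$$k/(\delta_0m)\le2n^{-\varepsilon}.\tag{4}$$
Choose independent uniform $m$-subsets $W_i\subseteq V_i$, and call $W=\bigcup_iW_i$ the *window*. It contains $M\le n^{4/3}$ edges.

For $0\le a\le2\delta_0$, let $\mathbb Q_a$ be the law of null data whose coordinates inside the random window are multiplied by $e^a$. We claim that $\mathbb Q_a$ is within $o(1)$ of $\mathbb P_0$ in total variation.

Put $\tau=e^{2a}-1\le5\delta_0$, and let $J=|W\cap W'|$ for an independent window $W'$. Then
$$\mathbb E_0\Big(\frac{d\mathbb Q_a}{d\mathbb P_0}\Big)^2=\mathbb E(1-\tau^2)^{-\frac12\binom J2}\le\mathbb Ee^{\tau^2J^2/2}.$$
The variable $J$ is a sum of independent hypergeometric variables, with mean $km^2/n_0\le2n^{1/3-2\varepsilon}$. Their exponential moments are at most those of the corresponding binomials [21], so $\mathbb Ee^J\le\exp(4n^{1/3-2\varepsilon})$.

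Let $J_0=n^{1/3-\varepsilon}$. Since $\tau^2J\le\tau^2km\le1$,
$$\mathbb Ee^{\tau^2J^2/2}\le e^{\tau^2J_0^2/2}+e^{-J_0/2}\,\mathbb Ee^J=1+o(1).$$
This proves the claim.

Let $\mathcal K'\subseteq\mathbb R^M$ be the section of $\mathcal K$ obtained by fixing $W$ and the standard Gaussian coordinates outside it. Then $\mathbb Q_a(\mathcal K)=\mathbb E\gamma(e^{-a}\mathcal K')$. The derivative in $a$ is $-\mathbb E\mathcal I(e^{-a}\mathcal K')$; differentiation under the expectation is allowed because $|\mathcal I|\le\sqrt{2M}$.

By the mean value theorem there is a deterministic $\delta\in[\delta_0,2\delta_0]$ with $\delta\,\mathbb E\mathcal I(e^{-\delta}\mathcal K')=o(1)$. Put $\mathcal K_0=e^{-\delta}\mathcal K'$. The claim and Lemma 2 give
$$\mathbb E\gamma(\mathcal K_0^c)=\mathbb P_0(\pi=1)+o(1),\qquad\mathbb E\,\mathrm{NS}_\delta(\mathcal K_0)=o(1).\tag{5}$$

We can sample $\mathbb P_1$ by drawing $W$ and then drawing each $s(i)$ uniformly from $W_i$. The data outside the window are pure noise. Condition on them and on $W$. Then $\mathcal K_0$ is a fixed set of the form (1), of size $r$. The remaining randomness is $\theta$, $s$ and the noise $X\sim\gamma$ inside the window. The test accepts exactly when
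$$y^*:=e^{-\delta}(X+\theta[s])\in\mathcal K_0 .$$
By (5), it suffices to prove, uniformly over such sets $\mathcal K_0$, that
$$\mathbb P(y^*\notin\mathcal K_0)\le\gamma(\mathcal K_0^c)+20\,\mathrm{NS}_\delta(\mathcal K_0)+o(1).\tag{6}$$

**Step 2: Extrapolation from small pieces.** For a function $f$ on $\mathbb R^M$ and $U\subseteq[k]$, define the random quantities
$$\nabla_Uf=\sum_{I\subseteq U}(-1)^{|U\setminus I|}f(X+\theta_I[s]),\qquad \mathsf Nf=\sum_{|U|\le2D}\nabla_Uf,\qquad\widetilde{\mathbb E}f=\mathsf NT_\delta f .$$
The $\nabla_Uf$ are the coefficients of $I\mapsto f(X+\theta_I[s])$ as a multilinear polynomial in the indicator vector of $I$. Consequently
$$\nabla_U(fg)=\sum_{I\cup I'=U}\nabla_If\,\nabla_{I'}g .\tag{7}$$
Moreover $\theta_I$ is quadratic in that indicator vector, and $2D\ge12$. So for every polynomial $f$ of degree at most 6,
$$\widetilde{\mathbb E}f=T_\delta f(X+\theta[s])=\mathbb E_Zf(y^*+\sigma Z),\qquad\sigma=\sqrt{1-e^{-2\delta}}\ge n^{-1/6}.\tag{8}$$

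For fixed $s$ and $|I|\le2D$, let $\rho_I$ be the density of $X+\theta_I[s]$ with respect to $\gamma$. With independent copies $\theta^1,\dots,\theta^q$, Hölder's inequality and (2) give
$$\int\rho_I^q\,d\gamma=\mathbb E\exp\sum_{a<b}\langle\theta_I^a,\theta_I^b\rangle\le\mathbb E\exp\Big(\tbinom q2\langle\theta_I,\theta'_I\rangle\Big)\le n^{|I|}.\tag{9}$$
In particular $\|\rho_I\|_2\le n^{|I|/2}$. Cauchy–Schwarz then gives the crude bound
$$\mathbb E|\mathsf Nf|\le\sum_{j\le2D}(2k\sqrt n)^j\|f\|_2\le n^{2D}\|f\|_2 .\tag{10}$$

For smoothed functions much more is true. Write $\Delta_j(f)=\sum_{|U|=j}|\nabla_Uf|$.

**Lemma 7.** *Let $b$ be a matrix function with $|b|\le1$, let $L\ge1$, and let $f=T_{\delta/L}b$. For $0\le j\le2D$,*
$$\mathbb E\Delta_j(f)^2\le\frac{(Ln^{-2\varepsilon/3})^j}{j!}.$$
*The same holds if $\theta$ is replaced by $\lambda\theta$ with $0\le\lambda\le1$.*

*Proof.* By Jensen's inequality $\lambda\theta$ also satisfies (2), so take $\lambda=1$. The case $j=0$ is clear. Let $j\ge1$ and $\eta=\delta/L$.

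For a node $v$, let $E_v$ integrate out the coordinates on edges at $v$. For $|U|=j$, put
$$f^U=\prod_{i\in U}(\mathrm{Id}-E_{s(i)})f .$$
Then $|f^U|\le2^j$. Also $\nabla_Uf=\nabla_Uf^U$, because $\nabla_U$ annihilates any function that ignores the edges at $s(i)$ for some $i\in U$.

Fix $s$ and $I\subseteq U$, and split according to whether $\rho_I\le n^{\varepsilon j/4}$. By (9) and the choice of $q$,
$$\int\rho_I|f^U|^2d\gamma\le n^{\varepsilon j/4}\|f^U\|_2^2+4^jn^{j-(q-1)\varepsilon j/4}\le n^{\varepsilon j/4}\|f^U\|_2^2+(4/n)^j .$$
Hence
$$\mathbb E_{X,\theta}|\nabla_Uf|^2\le4^j\big(n^{\varepsilon j/4}\|f^U\|_2^2+(4/n)^j\big).$$

Now expand $b$ in orthonormal Hermite polynomials. Consider a term of degree $d$ whose variables are edges touching $v_i$ nodes of $W_i$, so that $\sum_iv_i\le2d$. The operator $T_\eta$ multiplies it by $e^{-\eta d}$. It survives in $f^U$ exactly when it touches every $s(i)$ with $i\in U$. This has probability $\prod_{i\in U}(v_i/m)$. By Parseval's identity,
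$$\mathbb E_s\sum_{|U|=j}\|f^U\|_2^2\le\max_de^{-2\eta d}\frac{(2d/m)^j}{j!}\le(\eta m)^{-j}.$$

Cauchy–Schwarz over the at most $k^j/j!$ sets $U$ yields
$$\mathbb E\Delta_j(f)^2\le\frac1{j!}\Big(\frac{4kLn^{\varepsilon/4}}{\delta m}+\frac{16k^2}n\Big)^j .$$
By (4), the expression in parentheses is at most $9Ln^{-3\varepsilon/4}\le Ln^{-2\varepsilon/3}$. ∎

**Step 3: Extrapolation nearly preserves positivity.** For a symmetric matrix $B$, let $\operatorname{neg}(B)=\max\{0,-\lambda_{\min}(B)\}$. This function is convex, subadditive and at most $|B|$.

**Lemma 8.** *If $A\succeq0$ and $\operatorname{tr}A\le Q$ everywhere, then*
$$\mathbb E\operatorname{neg}(\widetilde{\mathbb E}A)\le Q\,n^{1/2-\varepsilon D/5}.$$

*Proof.* By scaling, assume $Q=1$. Apply Lemma 1 with $L=\lceil6D\log_2n\rceil\le Dn^{\varepsilon/6}$ and $\eta=\delta/L$. By (10), the remainder satisfies $\mathbb E|\mathsf NR_L|\le n^{-D}$.

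Let $f=T_\eta b_t$. Since $D^j/j!\le e^D$, Lemma 7 gives
$$\big(\mathbb E\Delta_j(f)^2\big)^{1/2}\le e^{D/2}n^{-\varepsilon j/4}.$$
By (7),
$$\mathsf N(f^2)=\Big(\sum_{|I|\le D}\nabla_If\Big)^2+\sum_{\substack{|I\cup I'|\le2D\\ \max(|I|,|I'|)>D}}\nabla_If\,\nabla_{I'}f .$$
The first term is the square of a symmetric matrix. Therefore
$$\mathbb E\operatorname{neg}\big(\mathsf N(f^2)\big)\le2\,\mathbb E\Big[\sum_{j\le2D}\Delta_j(f)\sum_{D<j\le2D}\Delta_j(f)\Big]\le4e^Dn^{-\varepsilon D/4}.$$

The same bound holds for $\mathsf NT_a(f^2)$, for any $a\ge0$. Indeed, this is the average over $Z$ of $\mathsf N(f^2)$ computed with the pattern $e^{-a}\theta$ and the standard Gaussian noise $e^{-a}X+\sqrt{1-e^{-2a}}Z$.

The total is at most $4Le^Dn^{-\varepsilon D/4}+n^{-D}$. Since $L\le n^{1/3}$, the lemma follows. ∎

**Step 4: Normalizing the witnesses.** Inequality (6) is trivial if $\gamma(\mathcal K_0)\le1/n$, so assume otherwise. Write $\mathcal K_0$ in the form (1). It is a projection of a semialgebraic set, so it has a Borel choice of witness $u(y)$.

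Choose a Borel set $\mathcal G_0\subseteq\mathcal K_0\cap\{|y|\le n^2\}$ on which $u$ is bounded, with $\gamma(\mathcal K_0\setminus\mathcal G_0)\le1/n$. Let $(y_0,u_0)$ be the mean of $(y,u(y))$ under $\gamma$ conditioned on $\mathcal G_0$. Put $F_0=F(y_0,u_0)$.

Since $F_0$ is the mean of the matrices $F(y,u(y))\succeq0$, its range contains almost all of their ranges. Using the pseudoinverse, for almost every $y\in\mathcal G_0$ we can write
$$F(y,u(y))=F_0^{1/2}B(y)F_0^{1/2},\qquad B(y)\succeq0,$$
where the conditional mean of $\operatorname{tr}B$ is at most $r$.

Let $\mathcal G$ be the part of $\mathcal G_0$ where this representation holds and $\operatorname{tr}B\le nr$. By Markov's inequality,
$$\gamma(\mathcal K_0\setminus\mathcal G)\le2/n.\tag{11}$$

Let $\varphi(y)=(1,y)^{\otimes3}$, and define the positive semidefinite function
$$A=\operatorname{diag}\big(\mathbf 1_{\mathcal G}B,\ \mathbf 1_{\mathcal G},\ \mathbf 1_{\mathcal G^c}\big)\otimes\varphi\varphi^{\top}.$$
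On $\{|y|\le n^2\}$ its trace is at most $16rn^{13}$. Its restriction to $\{|y|>n^2\}$ has pointwise norm $(1+|y|^2)^3$, and hence $L^2$ norm at most $e^{-n}$.

Apply Lemma 8 to the first part and (10) to the second. Since $\varepsilon D/5\ge40\ell$,
$$\mathbb E\operatorname{neg}(\widetilde{\mathbb E}A)\le16\,n^{\ell+13.5-40\ell}+n^{2D}e^{-n}\le n^{-25}.\tag{12}$$

**Step 5: Exact feasibility.** We claim that $y^*\in\mathcal K_0$ whenever
$$\operatorname{neg}(\widetilde{\mathbb E}A)\le n^{-20},\qquad|y^*|\le n^2,\qquad\widetilde{\mathbb E}\mathbf 1_{\mathcal G^c}\le\tfrac1{10}.\tag{13}$$

Fix an outcome satisfying (13), so that $\widetilde{\mathbb E}$ is a fixed linear functional. For a unit vector $c$, put
$$\xi(y)=\langle c,y-y^*\rangle/\sigma,\qquad h=\xi(1+\xi)^2 .$$
By (8), $\xi$ has standard normal moments up to order six under $\widetilde{\mathbb E}$. Thus $\widetilde{\mathbb E}h=2$ and $\widetilde{\mathbb E}h^2=34$.

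The coefficient vector of $\xi$ has norm at most $2n^{13/6}$. So each $p\in\{1+\xi,\ h,\ h-17\}$ equals $\langle v,\varphi\rangle$ for some $v$ with $|v|\le n^7$. With $\zeta=n^{-6}$, the first condition in (13) gives
$$\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}p^2B]\succeq-\zeta\,\mathrm{Id},\qquad\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}p^2]\ge-\zeta,\qquad\widetilde{\mathbb E}[\mathbf 1_{\mathcal G^c}p^2]\ge-\zeta.\tag{14}$$

From the identity $h=\frac{17}2+\frac{h^2}{34}-\frac{(h-17)^2}{34}$ we obtain
$$\widetilde{\mathbb E}[\mathbf 1_{\mathcal G^c}h]\le\frac{17}{20}+\frac{34+\zeta}{34}+\frac\zeta{34}\le\frac{19}{10}.$$
Hence $\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}h]\ge1/10$.

Let $w=\mathbf 1_{\mathcal G}(1+\xi)^2$ and $t=\widetilde{\mathbb E}w+2\zeta$. By (14), $t>0$. Define
$$(y_c,u_c)=\frac{\widetilde{\mathbb E}\big[w\cdot(y,u(y))\big]+2\zeta\,(y_0,u_0)}t .$$
This is an affine combination of points of $\mathcal E$, so it lies in $\mathcal E$. By (14),
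$$F(y_c,u_c)=t^{-1}F_0^{1/2}\big(\widetilde{\mathbb E}[wB]+2\zeta\,\mathrm{Id}\big)F_0^{1/2}\succeq0 .$$
Thus $y_c\in\mathcal K_0$. Furthermore,
$$t\,\langle c,y_c-y^*\rangle=\sigma\,\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}h]+2\zeta\langle c,y_0-y^*\rangle\ge\tfrac1{10}n^{-1/6}-4n^{-4}>0 .$$

If $y^*$ were outside the convex set $\mathcal K_0$, some unit vector $c$ would satisfy $\langle c,y-y^*\rangle\le0$ for all $y\in\mathcal K_0$. The point $y_c$ rules this out, which proves the claim.

**Step 6: Conclusion.** The first condition in (13) fails with probability at most $n^{-5}$, by (12). The second fails with probability $o(1)$, because $|\theta|\le kn$ and $\mathbb E|X|^2\le n^{4/3}$.

For the third, let $g=T_\delta\mathbf 1_{\mathcal G^c}$. Lemma 7 with $L=1$ gives
$$\mathbb E\big|\widetilde{\mathbb E}\mathbf 1_{\mathcal G^c}-g(X)\big|\le\sum_{j\ge1}n^{-\varepsilon j/3}=o(1).$$
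So the third condition fails with probability at most $\mathbb P(g(X)>1/20)+o(1)$. By Markov's inequality and (11),
$$\mathbb P\big(g(X)>\tfrac1{20}\big)\le\gamma(\mathcal K_0^c)+20\int_{\mathcal K_0}g\,d\gamma\le\gamma(\mathcal K_0^c)+20\,\mathrm{NS}_\delta(\mathcal K_0)+\frac{40}n .$$
This proves (6), and with it the theorem. ∎

### Proof of Theorem 4

*Upper bound.* Choose $U$ attaining $d_\ell(H)$, and let $u=|U|$. For each injection of $U$ into $[n]$, sum the observations on the images of the $e(U)$ edges and divide by $\sqrt{e(U)}$. Accept when all these statistics are at most $\sqrt{3u\log n}$.

This is a system of at most $n^\ell$ linear inequalities, so it is a diagonal LMI. Its Type I error is at most $n^{-u/2}$ by a union bound. If $\mu^2d_\ell(H)\ge4\log n$, the statistic at the true location has unit variance and mean at least $\sqrt{4u\log n}$. The Type II error is then $o(1)$.

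*Lower bound.* Take $\theta$ to be $\mu$ times the edge indicator of $H$. For $\ell<|U|\le C\ell$, averaging over the $\ell$-subsets of $U$ gives
$$\frac{e(U)}{|U|}\le\frac{|U|-1}{\ell-1}\,d_\ell(H)\le2C\,d_\ell(H).$$
The final bound also holds for $|U|\le\ell$. Since $\langle\theta_U,\theta_U\rangle=\mu^2e(U)$, condition (2) holds when $2C^2\mu^2d_\ell(H)\le\log n$. Theorem 3 then gives risk at least $1-o(1)$. ∎

### Proof of Theorem 5

*Upper bound.* Every $H\in\Lambda$ has minimum degree at least $\Phi$. By averaging, some $\ell$ of its nodes span at least $\frac\Phi k\binom\ell2$ of its edges.

Scan the standardized sum of all observations inside each $\ell$-subset of $[n]$, with threshold $\sqrt{3\ell\log n}$. If $\mu\ge4(k/\Phi)\sqrt{\log n/\ell}$, one of these statistics has mean at least $\sqrt{4\ell\log n}$. The risk is $o(1)$ as before.

*Lower bound.* Let $p=\min\{1,4\Phi/k\}$, and let $\theta$ be $\mu$ times the edge indicator of the random graph $G(k,p)$. We first check that this graph has conductance at least $\Phi$ with probability $1-o(1)$.

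If $p=1$, its conductance is $\lceil k/2\rceil\ge\Phi$. Otherwise, a set of $a\le k/2$ nodes has expected cut at least $2\Phi a$. By Chernoff's bound,
$$\mathbb P(\phi<\Phi)\le\sum_{a\ge1}\big(ke^{-\Phi/4}\big)^a=o(1),$$
because the assumptions force $\Phi\ge\sqrt{k\log n}$ and $k\ge4\log n$.

Now suppose $\mu\le c_1(k/\Phi)\sqrt{\log n/\ell}$ with $c_1=1/(4C)$. Then $\mu\le c_1$, so $C\mu^2\le1$. For $u=|U|\le C\ell$,
$$\mathbb Ee^{C\langle\theta_U,\theta'_U\rangle}=\big(1+p^2(e^{C\mu^2}-1)\big)^{\binom u2}\le e^{C\mu^2p^2u^2}\le n^u .$$
So Theorem 3 applies. The prior is supported on $\Lambda$ up to probability $o(1)$, and the risk is therefore at least $1-o(1)$. ∎

### Proof of Theorem 6

The nodes of the graph are the pairs $\{v,v'\}$ whose elements lie in two different groups $V_i$. There are $\binom k2n_0^2=\Theta(n^2)$ of them. Two distinct pairs are adjacent when their union contains at most one element of each group.

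A $K$-node graph has conductance at least $\lceil K/2\rceil$ exactly when it is complete. Indeed, the complete graph attains this value, and a bisection that separates the ends of a missing edge has a smaller ratio.

The union of the pairs in any clique contains at most one element of each group. So a clique with $K=\binom k2$ nodes consists of all pairs from a set $\{s(1),\dots,s(k)\}$ with $s(i)\in V_i$, and every such set gives a clique. The alternatives are thus precisely the vectors $\theta[s]$ with $\theta_{ij}\equiv\mu$.

An LMI test on these coordinates is an LMI test of the same size on all edges of the complete graph. The lower bound in the proof of Theorem 4 used only these placements, so it applies with $d_\ell=(\ell-1)/2$. For the upper bound, use the scan from that proof, restricted to one element from each of $V_1,\dots,V_\ell$. ∎
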